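# How Many Membership Constraints Does the Balanced $k$-Cut Relaxation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous relaxation of the balanced $k$-cut problem by Rangapuram, Mudrakarta and Hein forces a set $I$ of vertices to be integral. It is exact if $I$ contains all $n$ vertices and can be void if $I$ is empty. For $k\ge3$ and $n\ge 8k$ we determine, up to absolute constants, its worst-case gap on weighted graphs when $q$ such membership constraints are placed optimally. The gap is infinite for $q\le k-2$. For $q\ge k-1$ it is $\Theta(n/(q-k+2))$ for the ratio cut, the normalized cut and their symmetric Cheeger versions, and $\Theta(n/q)$ for the asymmetric ratio Cheeger cut. Thus no selection rule achieves a bounded worst-case gap with $o(n)$ constraints. The matching upper bounds come from polynomial-time methods for placing the constraints and for rounding a given feasible point.

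## 1 Introduction

Balanced graph cuts are a standard model for clustering. For two clusters they admit exact continuous relaxations based on the total variation [1, 2]. Bresson et al. [3] extended this approach to $k$ clusters by coupling $k$ functions through simplex constraints. Rangapuram, Mudrakarta and Hein [4] showed that this coupling can collapse to a 2-cut. They added size constraints and, on a set $I$ of vertices, membership constraints. Their relaxation is exact for $I=V$, where it is again a combinatorial problem. In practice they enlarge $I$ gradually and rely on the total variation to spread integrality to the remaining vertices. Their analysis gives no bound for the intermediate sets which the method actually uses.

The effect of a set of distinguished vertices has mostly been studied when their labels are known. Jung [5] gives recovery conditions for total variation minimization in partially labeled block models. In graph label selection [6, 7] one chooses vertices so that every set avoiding them has a large cut relative to its size. Membership constraints are weaker than labels, since the relaxation decides where the constrained vertices go and may put all of them into one cluster. We are not aware of an earlier worst-case bound in terms of $|I|$.

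In this paper we determine how far any rule for choosing $I$ can improve the relaxation. The lower bounds perturb the degenerate solutions of [4]. Most of the work lies in showing that these bounds are sharp, with no further factor depending on $k$, $n$ or the weights.

For this we construct a sample which contains a proportional share of every vertex set with a small cut. Such samples go back to Feige and Mahdian [8]. The closest work is that of Anand et al. [9], who obtain two-sided estimates with cuts measured by their number of edges. For unit vertex weights and large minimum cut, one could also sample along a thin spanning tree, whose existence is announced in [10]. Our estimate is one-sided, allows arbitrary edge and vertex weights, and has a direct proof.

## 2 Balanced Graph Cuts and the Gap of the Relaxation

Let $G(V,W)$ be an undirected graph on $n$ vertices with non-negative edge weights. We write $\mathrm{cut}(A,B)=\sum_{i\in A,j\in B}w_{ij}$ and $\delta(C)=\mathrm{cut}(C,\overline C)$. The function $\delta$ is symmetric, subadditive and posimodular. The last property means
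$$\delta(A\setminus B)+\delta(B\setminus A)\le\delta(A)+\delta(B).\tag{1}$$

### 2.1 Balancing functions

Let $\mu$ be positive vertex weights and $\mu(C)=\sum_{v\in C}\mu(v)$. The ratio criteria have $\mu\equiv1$, and for the normalized criteria $\mu$ is the degree. We consider five criteria of three types.

| Type | $\hat S(C)$ | Criteria |
|---|---|---|
| 1 | $\mu(C)$ | ratio cut, normalized cut |
| 2 | $\min\{\mu(C),\mu(\overline C)\}$ | ratio and normalized Cheeger cut |
| 3 | $\min\{\lvert C\rvert,\lvert\overline C\rvert/(k-1)\}$, with $\mu\equiv 1$ | asymmetric ratio Cheeger cut |

Type 3 is the function of [3, 4] divided by $k-1$, which does not affect the gap. We denote by $\mathrm{OPT}(G)$ the minimum of
$$\mathrm{BCut}(C_1,\dots,C_k)=\sum_{l=1}^k\frac{\delta(C_l)}{\hat S(C_l)}$$
over all partitions of $V$ into $k$ non-empty sets.

### 2.2 The relaxation

For $f\in[0,1]^V$ the Lovász extensions of $\delta$ and $\hat S$ are
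$$\mathrm{TV}(f)=\int_0^1\delta(\{f>t\})\,dt,\qquad S(f)=\int_0^1\hat S(\{f>t\})\,dt.$$
For all three types, $S(f)\le\langle\mu,f\rangle$. Let $F\in\mathbb R_+^{n\times k}$ have columns $F_l$. With $m=\min_v\mu(v)$, the relaxation of [4] is
$$\begin{aligned}\mathrm{REL}(G,I)=\min_F\ &\Phi(F):=\sum_{l=1}^k\frac{\mathrm{TV}(F_l)}{S(F_l)}\\
\text{subject to: }&\textstyle\sum_lF_{il}=1,\quad i\in V,&&\text{(simplex constraints)}\\
&\textstyle\max_lF_{il}=1,\quad i\in I,&&\text{(membership constraints)}\\
&S(F_l)\ge m,\quad l=1,\dots,k.&&\text{(size constraints)}\end{aligned}\tag{2}$$
Partitions are feasible, so $\mathrm{REL}\le\mathrm{OPT}$.

**Definition 1.** The worst-case gap with $q$ optimally placed membership constraints is
$$\Gamma(n,k,q)=\sup_{G:\,|V|=n}\ \min_{|I|\le q}\ \frac{\mathrm{OPT}(G)}{\mathrm{REL}(G,I)},$$
where $0/0=1$ and $x/0=\infty$ for $x>0$. For $k-1\le q\le n$ we put
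$$g=\frac n{q-k+2}\quad\text{(types 1 and 2)},\qquad g=\frac nq\quad\text{(type 3)}.$$

Theorems 1 and 2 below show that $\Gamma=\Theta(g)$ for $k\ge3$ and $n\ge8k$.

## 3 Lower Bounds for Every Choice of Membership Constraints

The ratios in (2) are invariant under scaling of the columns. Hence a column can take a small constant value on the unconstrained vertices of a cluster and pay only for the edges leaving this set.

**Theorem 1.** *Let $k\ge3$ and $n\ge8k$. For each of the five criteria, $\Gamma(n,k,q)=\infty$ if $q\le k-2$, and $\Gamma(n,k,q)\ge g/22$ if $k-1\le q\le n$. This remains true if the supremum is restricted to connected graphs.*

**Proof:** If $q>n/4$, then $g\le8$ and there is nothing to prove. Let $q\le n/4$.

Take a disjoint union of $k-1$ cliques of size at least 2, and give the edges of a clique of size $h$ the weight $1/(h-1)$. All degrees are 1, so $\mu\equiv1$ and $m=1$ for all five criteria. Every $k$-partition has a part $C$ which holds a strict majority of no clique. This part satisfies $\delta(C)\ge|C|/2$, and therefore $\mathrm{OPT}\ge1/2$.

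We will choose the sizes so that, for a constant $\kappa$, every subset $C$ of a clique with $|C|\ge2$ satisfies
$$\hat S(C)\ge\max\{2,|C|/\kappa\}.\tag{3}$$
Let $H$ be a clique of size $h$ with $a=|H\cap I|\le h-2$, and let $Y=H\setminus I$. As columns take $\frac12\mathbf 1_Y$, $\mathbf 1_H-\frac12\mathbf 1_Y$ and the indicators of the other $k-2$ cliques. The first two columns each have total variation $a|Y|/(2(h-1))$. By (3), their denominators are at least $\max\{1,|Y|/(2\kappa)\}$. The other columns have ratio zero. The point is feasible, so
$$\mathrm{REL}(G,I)\le\frac{2\kappa a}{h-1}.\tag{4}$$
In particular $\mathrm{REL}=0$ if $I$ misses a clique, which is unavoidable for $q\le k-2$.

For types 1 and 2, take $k-3$ cliques of size 2 and two large cliques whose sizes differ by at most one. The large sizes satisfy $3n/8+1\le h\le2n/3$, so (3) holds with $\kappa=2$. If $I$ meets every clique, then a large clique has $a\le q-k+2\le h-2$. Thus (4) gives $\mathrm{REL}\le32/(3g)$, and the gap is at least $3g/64$.

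For type 3, let all sizes differ by at most one. Then $h\ge8$ and $(n-h)/(k-1)\ge(h-1)/2$, so (3) holds with $\kappa=3$. Some clique has $a\le qh/n\le h/4$. Thus $\mathrm{REL}\le48/(7g)$, and the gap is at least $7g/96$.

Finally, add $\eta>0$ to all off-diagonal weights. The graph becomes connected and stays regular, so the normalized criteria remain rescalings of the ratio criteria. The points above stay feasible. Their objective values and $\mathrm{OPT}$ are continuous in $\eta$, and we let $\eta\to0$. $\square$

**Exactness and rounding can fail with almost all vertices constrained:** In [4] a solution is rounded by assigning each vertex to the largest entry of its row. The following example shows that this need not give a $k$-partition, even at a global minimizer. It also shows that a gap close to 1 can require almost all membership constraints.

**Proposition 1.** *Consider the ratio cut on the complete graph with unit weights. Let $2\le k<n$, $|I|=q$ and $u=n-q$.*

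1. *The relaxation is exact only if $I=V$.*
2. *If $1\le q\le n-k+1$, the gap is at least $\frac nq\cdot\frac{n-k+1}{n-k+2}$.*
3. *If $q,u\ge12k^2$, rounding any global minimizer by row maxima puts all vertices into one cluster.*

**Proof:** Let $\nu_l=|\{F_l>t\}|$ with $t$ uniform in $[0,1)$. Then $\mathrm{TV}(F_l)=\mathbb E[\nu_l(n-\nu_l)]$ and $S(F_l)=\mathbb E\nu_l$, so
$$\Phi(F)=(k-1)n-\sum_l\frac{\mathrm{Var}\,\nu_l}{\mathbb E\nu_l}.\tag{5}$$
Hence $\mathrm{OPT}=(k-1)n$. If $v\notin I$, take a $k$-partition of $V\setminus\{v\}$ and give $v$ the row $(\frac12,\frac12,0,\dots,0)$. Two variances are then positive, which proves the first claim.

For the second, set $F_l=\frac1u\mathbf 1_{V\setminus I}$ for $l\ge2$ and $F_1=\mathbf 1-\sum_{l\ge2}F_l$. This point is feasible, with
$$\Phi(F)=(k-1)q\Big(1+\frac1{n-k+1}\Big)<(k-1)q+k.\tag{6}$$

For the third, let $a_l$ and $y_l$ be the sums of $F_l$ over $I$ and over $V\setminus I$. Since $\nu_l-a_l$ lies in $[0,u]$ and has mean $y_l$, we have $\mathrm{Var}\,\nu_l\le y_l(u-y_l)$. Equality holds exactly when $F_l$ is constant on $V\setminus I$. Averaging the rows outside $I$ preserves feasibility and all $a_l,y_l$. At a minimizer these rows therefore all equal $(y_1,\dots,y_k)/u$, and (5) and (6) give
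$$\sum_l\frac{a_l(u-y_l)}{a_l+y_l}=\Phi(F)-(k-1)q<k.$$

Let $y_1$ be the largest $y_l$, and put $a'=q-a_1$ and $y'=u-y_1$. The terms with $l\ge2$ show that $\frac u2\cdot\frac{a'}{a'+y'}<k$. Thus $a'<4ky'/u\le4k$ and $a_1\ge q/2$. The first term then gives $y'<k+2ku/q<u/2$. Consequently $a'<4k^2/u+8k^2/q\le1$, so $a'=0$. Every entry of the first column therefore exceeds $1/2$. $\square$

## 4 A Placement and Rounding Method Attaining the Lower Bound

We now show that Theorem 1 cannot be improved beyond its constant. Throughout this section $2\le k\le n$, and the weights $\mu$ for types 1 and 2 are arbitrary positive numbers. Statements about running time refer to rational input.

### 4.1 Choice of the membership constraints

At most $k-1$ constraints are used to handle the very small cuts of the graph. The next lemma combines isolating cuts [11] with the greedy algorithm for source location [12, 13]. We include a proof of the form we need.

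**Lemma 1.** *One can compute in polynomial time a number $\tau\ge0$, disjoint sets $X_1,\dots,X_k$ with vertices $v_i\in X_i$, and a set $R$ with $|R|\le k-1$, such that*

*(a) $\delta(X_i)\le\tau\mu(v_i)$, and $\delta(Y)\ge\delta(X_i)$ whenever $v_i\in Y\subseteq X_i$;*

*(b) $\delta(U)+\tau\mu(U\cap R)\ge\tau\mu(v)$ whenever $v\in U\subseteq V$.*

**Proof:** For $r\in Q\subseteq V$ let $\lambda(r,Q)=\min\{\delta(X):X\cap Q=\{r\}\}$, and define
$$\tau=\min_{|Q|=k}\ \max_{r\in Q}\ \frac{\lambda(r,Q)}{\mu(r)}.$$
For an optimal $Q=\{v_1,\dots,v_k\}$, let $X_i$ be an inclusion-minimal set attaining $\lambda(v_i,Q)$. Then (a) holds. For $i\ne j$, inequality (1) shows that $X_i\setminus X_j$ and $X_j\setminus X_i$ attain the same minima. Hence the $X_i$ are disjoint.

For $t>0$, call a set a *$t$-cover* if it satisfies (b) with $t$ in place of $\tau$. Start from the $t$-cover $V$ and scan the vertices by non-decreasing weight. Delete a vertex whenever the remaining set is a $t$-cover, and call the result $R_t$. We show by induction along the scan that each $r\in R_t$ has a set $Y_r$ with
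$$Y_r\cap R_t=\{r\},\qquad\delta(Y_r)<t\mu(r).$$

Let $R'\supseteq R_t$ be the current set when $r$ is scanned. Since $r$ is kept, there are a set $U$ and a vertex $v\in U$ with
$$\delta(U)+t\mu\big((U\cap R')\setminus\{r\}\big)<t\mu(v).$$
As $R'$ is a $t$-cover, $r\in U$. Moreover $v\notin R'\setminus\{r\}$, so $v$ equals $r$ or was deleted earlier. In both cases $\mu(v)\le\mu(r)$. Every other $r'\in U\cap R_t$ is therefore strictly lighter than $r$, and $Y_{r'}$ is already defined. Removing all these $Y_{r'}$ from $U$ gives the required set $Y_r$, by (1).

It follows that $|R_t|\ge k$ implies $\tau<t$. We may thus take $R=R_\tau$, or $R=\emptyset$ if $\tau=0$.

Conversely, if $t>\tau$, then every $t$-cover meets every $X_i$, so $|R_t|\ge k$. Testing a cover takes $n$ minimum cut computations, and we can bisect on $t$. For integer data, distinct candidate values of $\tau$ differ by at least $(\max_v\mu(v))^{-2}$. Once $t-\tau$ is positive and smaller than this, any $k$ elements of $R_t$ form an optimal $Q$. $\square$

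The remaining constraints are spread over the graph. We construct $N$ disjoint sets, each of which together with $R$ is a good sample. One of these sets has at most $n/N$ vertices, whatever the vertex weights are.

**Lemma 2.** *Let $\tau>0$ and $R$ satisfy Lemma 1(b), and let $N\ge1$ be an integer. With $O(nN)$ minimum cut computations one can find disjoint sets $J_1,\dots,J_N\subseteq V\setminus R$ such that each $I=R\cup J_c$ satisfies*
$$\mu(U)\le18N\Big(\mu(U\cap I)+\frac{\delta(U)}\tau\Big)\qquad\text{for all }U\subseteq V.\tag{7}$$

**Proof:** Rescale the edge weights so that $\tau=1$, and let $\gamma=1/(2N)$. Call a set $J$ *light* if
$$s_J(T):=\delta(T)+\gamma\mu(T)-\mu(T\cap J)\ge0\qquad\text{for all }T\subseteq V.$$
The empty set is light, subsets of light sets are light, and one minimum cut computation tests lightness. Choose $J_c$ greedily as a maximal light subset of $V\setminus(R\cup J_1\cup\dots\cup J_{c-1})$. Let $Z=V\setminus(R\cup J_1\cup\dots\cup J_N)$.

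Fix $U$. Summing $s_{J_c}(U)\ge0$ over $c$ gives
$$\tfrac12\mu(U)\le\mu(U\cap Z)+\mu(U\cap R)+N\delta(U).\tag{8}$$
Now fix $J=J_c$ and write $s=s_J$. We claim that
$$\gamma\mu(U\cap Z)\le2\mu(U\cap J)+\mu(U\cap R)+4\delta(U).\tag{9}$$
Together, (8) and (9) give $\mu(U)\le8N\mu(U\cap I)+18N\delta(U)$, which implies (7). It remains to prove (9).

*A cover with private vertices.* Order all subsets of $V$ linearly so that $s$ is non-decreasing. Let $T(z)$ be the first set containing $z$. For $z\in Z$ the set $J\cup\{z\}$ is not light, so $s(T(z))<\mu(z)$.

Cover $U\cap Z$ by repeatedly choosing an uncovered vertex $z_i\in U\cap Z$ whose set $T_i=T(z_i)$ comes last in the order. For $i<h$ we have $z_h\notin T_i$ by construction. Hence $T_h\ne T_i$, so $T_h$ strictly precedes $T_i$ and cannot contain $z_i$. Thus each $z_i$ lies in exactly one chosen set.

*Uncrossing.* Let $L_p$ be the set of vertices lying in at least $p$ chosen sets. The sets $P_i=(U\cap T_i)\setminus L_2$ are disjoint and $z_i\in P_i$. Put $\omega=\sum_{i\ne h}\mathrm{cut}(P_i,P_h)$, where the sum is over ordered pairs. Then
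$$\sum_i\delta(T_i)\ge\sum_{p\ge1}\delta(L_p)+\omega.$$
Indeed, if the endpoints of an edge lie in $a$ and $b$ chosen sets, the edge is counted at least $|a-b|$ times on the left and exactly $|a-b|$ times in the sum over $p$. An edge between different sets $P_i$ is counted twice on the left, twice in $\omega$, and not at all in that sum.

Since $\sum_i\mathbf 1_{T_i}=\sum_p\mathbf 1_{L_p}$ and $s\ge0$, we obtain
$$s(L_1)+s(L_2)+\omega\le\sum_is(T_i)\le\sum_i\mu(z_i).$$
On the other hand, $\sum_i\delta(P_i)=\omega+\delta\big((U\cap L_1)\setminus(U\cap L_2)\big)$. Applying Lemma 1(b) to each $z_i\in P_i$ and using (1) gives
$$\sum_i\mu(z_i)\le\omega+\delta(U\cap L_1)+\delta(U\cap L_2)+\mu(U\cap R).$$
The term $\omega$ cancels, and so
$$s(L_1)+s(L_2)\le\delta(U\cap L_1)+\delta(U\cap L_2)+\mu(U\cap R).\tag{10}$$

*Restriction to $U$.* For every set $L$,
$$\begin{aligned}s(L)&=s(L\cap U)+s(L\setminus U)-2\,\mathrm{cut}(L\cap U,L\setminus U)\\&\ge\delta(L\cap U)+\gamma\mu(L\cap U)-\mu(U\cap J)-2\delta(U).\end{aligned}$$
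Insert this for $L_1$ and $L_2$ into (10). As $U\cap Z\subseteq U\cap L_1$, inequality (9) follows. $\square$

### 4.2 Completing a family of clusters

Some columns of a feasible point yield no useful level set. We replace them by sets $X_i$ from Lemma 1. These may destroy clusters obtained from other columns, which then have to be replaced as well. The next lemma bounds the total number of replacements.

**Lemma 3.** *Let $0\le j\le k$ and let $B_1,\dots,B_{k-j}$ be disjoint non-empty sets. For $E\subseteq\{1,\dots,k\}$ put $X_E=\bigcup_{i\in E}X_i$, and call $B_l$ lost if $\mu(B_l\cap X_E)>\frac34\mu(B_l)$. One can find in polynomial time a set $E$ with $|E|\le22j$ such that*
$$\mathcal D=\{X_i:i\in E\}\cup\{B_l\setminus X_E:B_l\text{ is not lost}\}$$
*consists of exactly $k$ disjoint non-empty sets. Their total weight is at least $\frac34\sum_l\mu(B_l)$, and*
$$\delta(B_l\setminus X_E)\le\delta(B_l)+\tau\sum_{i\in E:\,v_i\in B_l}\mu(v_i).\tag{11}$$

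**Proof:** For $j=0$ take $E=\emptyset$, so let $j\ge1$. We need $|E|$ minus the number of lost sets to equal $j$. This difference is zero for $E=\emptyset$ and grows by at most one when an index is added. It therefore suffices to make it at least $j$ and then pass to a subset.

Let $x_{il}=\mu(X_i\cap B_l)/\mu(B_l)$, so that $\sum_ix_{il}\le1$. If $x_{il}>1/2$, mark $i$ and call $B_l$ dominated. Suppose that $b$ sets are undominated and $f$ indices are unmarked. Then $f\ge b+j$. We use only unmarked indices, so no dominated set is lost.

If $f\le22j$, take all unmarked indices. Otherwise choose $2j$ of them uniformly at random. The sum over ordered pairs
$$\pi_l=\sum_{i\ne i'\in E}x_{il}x_{i'l}$$
has expectation at most $(2j/f)^2$. If an undominated $B_l$ is lost, then $y=\sum_{i\in E}x_{il}>3/4$ and $\pi_l\ge y(y-\frac12)>3/16$. The number of lost sets is thus at most $\frac{16}3\sum_l\pi_l$, summed over the undominated sets. This bound has expectation at most $64j^2/(3f)<j$. The method of conditional expectations finds a suitable $E$.

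The family $\mathcal D$ covers at least three quarters of the weight of every $B_l$. For (11), remove the sets $X_i$ from $B_l$ one at a time. By (1), the cut of the current set $B$ grows by at most $\delta(X_i)-\delta(X_i\setminus B)$. By Lemma 1(a), this is at most $\tau\mu(v_i)$, and it is non-positive if $v_i\notin B$. $\square$

### 4.3 The overall method

The method uses threshold rounding above $1/2$, as for multiway cut [14]. Adding the uncovered vertices to a heaviest set is a known device for passing from disjoint sets to partitions [15]. For type 3 we use a second largest set instead.

**Algorithm 1**

*Placement, given $G$, $k$ and $q$:*

1. Apply Lemma 1. If $\tau=0$, take $I=\emptyset$ and round every $F$ to the partition of step 6, which then has value zero.
2. Otherwise apply Lemma 2 with $N=\lfloor n/(q-k+2)\rfloor+1$. Set $I=R\cup J_c$, where $J_c$ has the fewest vertices.

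*Rounding, given a feasible $F$:*

3. Let $A_l=\{i\in I:F_{il}=1\}$. Call column $l$ *anchored* if $\mathrm{TV}(F_l)<\tau\mu(A_l)$, and *floating* otherwise.
4. For each anchored column, let $B_l$ be a set of smallest cut among $\{F_l>t\}$, $\frac12\le t<1$. Apply Lemma 3 to these sets.
5. Form a partition by adding the vertices not covered by $\mathcal D$ to its heaviest member (types 1 and 2) or to its second largest member (type 3).
6. Form the partition consisting of $X_2,\dots,X_k$ and the complement of their union.
7. Return the better of the two partitions.

**Theorem 2.** *Let $2\le k\le n$ and $k-1\le q\le n$, and let $\hat S$ be of type 1, 2 or 3. Algorithm 1 computes in polynomial time a set $I$ with $|I|\le q$. It rounds every feasible point $F$ of (2) for this $I$, in polynomial time, to a $k$-partition with*
$$\mathrm{BCut}(C_1,\dots,C_k)\le26000\,g\,\Phi(F).$$
*In particular, $\Gamma(n,k,q)\le26000\,g$.*

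**Proof:** Assume $\tau>0$. We have $|J_c|\le n/N<q-k+2$, so $|I|\le q$. Put $K=18N\le36n/(q-k+2)$. If $f\in[0,1]^V$ is integral on $I$, then integrating (7) over its level sets gives
$$\langle\mu,f\rangle\le K\Big(\mu(\{i\in I:f_i=1\})+\frac{\mathrm{TV}(f)}\tau\Big).\tag{12}$$
Write $\theta_l=\mathrm{TV}(F_l)$ and $r_l=\theta_l/S(F_l)$. Split $\Phi=\Phi(F)$ into the contributions $\Phi_a$ and $\Phi_f$ of the anchored and the floating columns. By (12),
$$S(F_l)\le\langle\mu,F_l\rangle\le\begin{cases}2K\mu(A_l)&\text{if $l$ is anchored},\\2K\theta_l/\tau&\text{if $l$ is floating}.\end{cases}\tag{13}$$
The sets $B_l$ are disjoint by the simplex constraints. They satisfy $B_l\cap I=A_l\ne\emptyset$ and $\delta(B_l)\le2\theta_l$. Thus Lemma 3 applies, with $j$ the number of floating columns. Each floating column has $\tau\le2Kr_l$ by (13), so
$$\tau|E|\le22j\tau\le44K\Phi_f.\tag{14}$$

*Types 1 and 2.* By (13), $\delta(B_l)/\mu(B_l)\le4Kr_l$. A set which is not lost keeps at least a quarter of its weight. Lemma 1(a), (11) and (14) therefore give
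$$\sum_{D\in\mathcal D}\frac{\delta(D)}{\mu(D)}\le16K\Phi_a+5\tau|E|\le220K\Phi.$$
Let $D_1$ be the heaviest member and $C_1$ its enlargement. For $l\ge2$ we have $\hat S(D_l)=\mu(D_l)\le\hat S(C_1)$. Moreover $\delta(C_1)\le\sum_{l\ge2}\delta(D_l)$. Hence the partition of step 5 has value at most $440K\Phi\le15840\,g\,\Phi$.

*Type 3, first bound.* Here $\mu\equiv1$ and $\hat S\le n/k$, so $\theta_l\le\frac nkr_l$. Every member of a family of $k$ disjoint non-empty sets has $\hat S\ge1$. By Lemma 1(a) and (11),
$$\sum_{D\in\mathcal D}\delta(D)\le\frac{2n}k\Phi_a+2\tau|E|.\tag{15}$$
Every floating column satisfies $\tau\le\frac nkr_l$. If $A_l\ne\emptyset$, this follows from $\theta_l\ge\tau$. If $A_l=\emptyset$, each non-empty level set $U$ misses $R$. Then $\delta(U)\ge\tau\ge\tau\frac kn\hat S(U)$ by Lemma 1(b), and we integrate over the levels.

The right-hand side of (15) is thus at most $44\frac nk\Phi$. Adding the uncovered vertices to one member at most doubles the sum of the cuts. Hence
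$$\mathrm{BCut}\le88\frac nk\Phi.\tag{16}$$

*Type 3, second bound.* We show that $\mathrm{BCut}\le352K\Phi$. The partition of step 6 has value at most $2k\tau$, which suffices if $\Phi\ge k\tau/(4K)$. So assume $\Phi<k\tau/(4K)$.

Then $\sum_l\theta_l<\tau n/(4K)$. By (13), the entries of the floating columns sum to less than $n/2$, and consequently $\sum_l|B_l|\ge n/(4K)$. Lemma 3 gives
$$\sum_{D\in\mathcal D}|D|\ge\max\Big\{k,\frac{3n}{16K}\Big\}.\tag{17}$$

Next, (12) applied to $\mathbf 1-F_l$ yields
$$(k-1)S(F_l)\le\langle\mathbf 1,\mathbf 1-F_l\rangle\le K\big(|I\setminus A_l|+\theta_l/\tau\big).$$
If $\theta_l\ge\tau|I\setminus A_l|$, then $r_l\ge(k-1)\tau/(2K)\ge k\tau/(4K)$, contrary to our assumption. Hence $(k-1)S(F_l)\le2K|\overline{B_l}|$ for anchored $l$. Together with (13), this gives $S(F_l)\le2K\hat S(B_l)$ and thus $\delta(B_l)/\hat S(B_l)\le4Kr_l$.

A set which is not lost has $\hat S(B_l\setminus X_E)\ge\max\{1,\hat S(B_l)/4\}$. By (11) and (14),
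$$\sum_{D\in\mathcal D}\frac{\delta(D)}{\hat S(D)}\le16K\Phi_a+2\tau|E|\le88K\Phi.\tag{18}$$
Similarly, (14), (15) and (17) give
$$k\,\frac{\sum_{D}\delta(D)}{\sum_{D}|D|}\le\frac{32}3K\Phi_a+2\tau|E|\le88K\Phi.\tag{19}$$

Order $\mathcal D$ so that $|D_1|\ge|D_2|\ge\dots\ge|D_k|$, and let $C_2$ be the enlargement of $D_2$. Then $|C_2|\ge\hat S(D_l)$ for all $l$. For $l=1$ this holds because $C_2$ is the largest of the $k-1$ parts which make up $\overline{D_1}$. Furthermore,
$$|\overline{C_2}|\ge\frac12\sum_l|D_l|,\qquad\delta(C_2)\le\sum_{l\ne2}\delta(D_l),\qquad\frac1{\hat S(C_2)}\le\frac1{|C_2|}+\frac k{|\overline{C_2}|}.$$
The value of the partition of step 5 is therefore at most twice the sum of the left-hand sides of (18) and (19). This is at most $352K\Phi$.

Finally, $\max\{k,q-k+2\}\ge q/2$. The better of this bound and (16) is thus at most $25344\frac nq\Phi$. $\square$

**Corollary 1.** *Let $k\ge3$ and $n\ge8k$. For each of the five criteria, $\Gamma(n,k,q)$ is finite if and only if $q\ge k-1$. For $k-1\le q\le n$,*
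$$\frac g{22}\le\Gamma(n,k,q)\le26000\,g.$$

**Proof:** Combine Theorems 1 and 2. $\square$

The experiments in [4] also use an asymmetric normalized Cheeger cut. Its balancing function $\min\{(k-1)\mathrm{vol}(C),\mathrm{vol}(\overline C)\}$ is within a factor $k-1$ of type 2. The proof for type 2 uses the size constraints only through $S(F_l)>0$, so it gives the upper bound $O(kn/(q-k+2))$ for this criterion. The lower bound $n/(22q)$ carries over, under the assumptions of Theorem 1, because our examples are regular. This settles the order for fixed $k$, but we have not determined the dependence on $k$ for this sixth criterion.

## 5 Conclusion

For five standard criteria, $k\ge3$ and $n\ge8k$, we determined the worst-case gap of the relaxation of [4] up to absolute constants, for every number of membership constraints. Exactly $k-1$ well-placed constraints are needed to make the gap finite, and a constant fraction of the vertices is necessary and sufficient to make it constant. We have not optimized the constants.

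The rounding guarantee holds for every feasible point, so it applies to the iterates of the descent method of [4] when that method is run with our set $I$. It does not give an approximation algorithm for the balanced $k$-cut problem, since (2) remains non-convex.
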